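\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact Conditions for a Unique Equilibrium\\ under Strategic Noise in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression on labels supplied by strategic agents. Hossain and Shah proved that when reports are bounded, $\ell_p$ regression ($p>1$) with a differentiable convex regularizer has a unique pure Nash equilibrium outcome, and that this outcome is a strategyproof function of the true labels. We replace their sufficient condition by exact ones. For any continuous algorithm under which each agent's prediction increases with her report, the equilibrium outcome is unique under all bounds on the reports if and only if a local sign condition holds. In that case every equilibrium resists coalitions, and the outcome is group strategyproof. For linear mappings, we answer an open question of Hossain and Shah by a criterion on principal minors. Finally, we prove a converse to their theorem. With at least four agents, among regression algorithms that minimize a smooth, strictly convex norm and whose constant fit increases with each report, only weighted $\ell_p$ regression always has a unique equilibrium outcome.
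\end{abstract}

\section{Introduction}

A regression algorithm is often trained on labels supplied by the people whom its predictions will affect. A store manager who reports demand, for instance, also receives the stock that the fitted model allocates~\cite{DFP}. Errors introduced deliberately by such sources are called \emph{strategic noise}. Strategyproof algorithms remove the incentive to introduce them, but least squares and most of its relatives are not strategyproof. To predict what these algorithms return, one has to find the equilibria of the game played by the data sources.

Hossain and Shah~\cite{HS} did so for $\ell_p$ regression with $p>1$ and a differentiable convex regularizer. Their main theorem has three parts: a pure Nash equilibrium exists, all such equilibria produce one hyperplane, and this hyperplane is a strategyproof function of the true labels. They also observed that uniqueness fails for some algorithms of the form $a\mapsto Ha$, and asked for the precise conditions on the matrix $H$ under which it holds. We take up three questions.

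\begin{itemize}
\item Which algorithms, whether or not they minimize a loss, satisfy this theorem?
\item Which matrices $H$ satisfy it?
\item Is there anything special about the $\ell_p$ norms?
\end{itemize}

Call an algorithm \emph{adequate} if, whenever a change of reports changes the fit, some agent's prediction moves in the direction in which her report moved. Our first result (Theorem~\ref{thm:main}) concerns continuous algorithms that are monotone in each agent's own report, and lets each agent have her own interval of reports. Such an algorithm always has exactly one strong equilibrium outcome if and only if it is adequate, and adequacy only needs to be checked locally. Under strict monotonicity, the same condition characterizes uniqueness of the Nash equilibrium outcome, and every Nash equilibrium is then strong. The outcome is group strategyproof (Theorem~\ref{thm:gsp}). This strengthens the conclusions of~\cite{HS} for the algorithms studied there. It also supplies the right statement for the lasso, where the Nash equilibrium outcome need not be unique.

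Our second result (Theorem~\ref{thm:linear}) answers the question about matrices in the model of~\cite{HS}, where labels and reports lie in $[0,1]$ and any agents may be honest. If $H$ has a nonnegative diagonal, the equilibrium outcome is always unique if and only if every linearly independent set of columns has a positive principal minor. We also treat negative diagonal entries, and the game in which no agent is honest (Theorem~\ref{thm:all}).

Our third result (Theorem~\ref{thm:loss}) starts from a smooth, strictly convex loss of the whole residual vector, subject to a monotonicity condition on its constant fit. Uniqueness for a single feature and an intercept already forces the algorithm to minimize a sum of individual losses. For norms, this leaves only weighted $\ell_p$ regression (Corollary~\ref{cor:norm}).

\subsection{Related Work}

Fitting a constant is the same as locating a facility on a line. In that setting, Renault and Trannoy~\cite{RT} showed that the equilibrium outcome of the average is one of the generalized medians of Moulin~\cite{Moulin}, and Yamamura and Kawasaki~\cite{YK} extended this to a wide class of rules. Li et al.~\cite{Li} recently described the equilibria of weighted averages of vectors. In these papers all agents receive the same outcome. For regression, Dekel et al.~\cite{DFP} and Chen et al.~\cite{CPPS} designed group strategyproof algorithms, and Huang et al.~\cite{Huang} determined the best approximation to least squares that a deterministic strategyproof algorithm can give. The closest work to ours is~\cite{HS}. We reuse its description of best responses in Lemma~\ref{lem:settled}(b) and its rearrangement argument in Corollary~\ref{cor:erm}.

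Sign conditions like ours are classical in complementarity theory. The word ``adequate'' is due to Ingleton~\cite{Ingleton}. A matrix $A$ is \emph{column adequate} if $Ax=0$ whenever $x_i(Ax)_i\le 0$ for all $i$. This is equivalent to the condition on minors stated above. It is also equivalent to the requirement that, for every $q\in\R^n$, all solutions of $x\ge0$, $Ax+q\ge0$, $x^T(Ax+q)=0$ have the same value of $Ax$~\cite[Section~3.4]{CPS}. Dutta et al.~\cite{DDD} study a version for tensors. This theory gives the sufficiency half of Theorem~\ref{thm:linear}. Necessity needs a further argument, because the true labels, which play the role of $-q$, are confined to the interval of reports.

Our nonlinear condition relaxes the definition of a $P$-function~\cite{MR} to allow maps that are not injective. This is essential, since regression has fewer parameters than data points. Our passage from local to global adequacy is an analogue, for such maps and without derivatives, of the theorem of Gale and Nikaido~\cite{GN}. Section~\ref{sec:loss} is in the spirit of Debreu's theorem on additive utilities~\cite{Debreu} and Bohnenblust's characterization of $L_p$ spaces~\cite{Boh}, although it uses neither.

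\section{Model}\label{sec:model}

There is a set $N=\{1,\dots,n\}$ of agents. Agent $i$ has public features and a private label $y_i\in\R$, and she reports $a_i\in\R$. We call $a=(a_1,\dots,a_n)$ a \emph{profile}. We write $\one$ for the all-ones vector and $e_i$ for the $i$th unit vector.

\paragraph{Algorithms:} With the features fixed, an \emph{algorithm} is a continuous map $f:\R^n\to\R^n$, where $f_i(a)$ is the prediction for agent $i$. The \emph{outcome} is the whole vector $f(a)$. In linear regression, $f(a)=X\beta(a)$ for a matrix $X\in\R^{n\times d}$ of full column rank, so equal outcomes mean equal hyperplanes. The algorithm is \emph{monotone} if each $f_i$ is nondecreasing in $a_i$, and \emph{strictly monotone} if each $f_i$ is strictly increasing in $a_i$. The algorithms of~\cite{HS} are strictly monotone~\cite[Lemma~3]{HS}.

\paragraph{Strategic model:} An \emph{instance} gives each agent a compact interval $I_i$ of permitted reports, a label $y_i\in I_i$, and a single-peaked preference over her prediction with peak $y_i$. Thus she strictly prefers $t$ to $s$ if $s<t\le y_i$ or $s>t\ge y_i$. She is \emph{perfectly happy} if her prediction is $y_i$. She is \emph{honest} if $I_i=\{y_i\}$, and \emph{strategic} otherwise. For a nondegenerate compact interval $I$, an \emph{$I$-instance} is one in which all peaks lie in $I$ and every strategic agent has $I_i=I$. The model of~\cite{HS} consists of the $[0,1]$-instances.

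\paragraph{Equilibria:} A profile in $\prod_i I_i$ is a \emph{pure Nash equilibrium} (PNE) if no agent strictly gains by changing her report. It is a \emph{strong equilibrium} if no set of strategic agents can change their reports so that all of them weakly gain and one strictly gains. When we say that an equilibrium outcome is \emph{unique}, we mean that there is exactly one.

\paragraph{Strategyproofness:} A map $h:\prod_i I_i\to\R^n$ is \emph{group strategyproof} if truthful reporting to $h$ is a strong equilibrium for all peaks and all single-peaked preferences.

\paragraph{Adequacy:} Profiles $a$ and $b$ are \emph{opposed at $i$} if
\[
(a_i-b_i)\bigl(f_i(a)-f_i(b)\bigr)\le 0,
\]
and \emph{neutral at $i$} if equality holds. They are \emph{opposed}, or \emph{neutral}, if they are so at every agent. The algorithm is \emph{adequate} if opposed profiles have equal outcomes. It is \emph{locally adequate} if every profile $a$ has a neighborhood in which $f(b)=f(a)$ for each $b$ such that $a$ and $b$ are opposed, and are neutral at all agents but at most one. It is \emph{group nonbossy} if neutral profiles have equal outcomes. The last property is a coalitional form of nonbossiness~\cite{SS}.

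\section{Warm-Up: Two Ways to Lose Uniqueness}

Uniqueness can fail for familiar algorithms. Both examples below are $[0,1]$-instances in which every agent is strategic.

\paragraph{Example 1: A moving average.} Three agents lie on a path, and each prediction averages the reports of an agent and her neighbors:
\[
f(a)=\Bigl(\frac{a_1+a_2}{2},\ \frac{a_1+a_2+a_3}{3},\ \frac{a_2+a_3}{2}\Bigr).
\]
Let all peaks be $1/2$. Truthful reporting is a PNE. So is $(0,1,0)$, whose outcome is $(1/2,1/3,1/2)$: the outer agents are perfectly happy, and the middle agent cannot report more. This algorithm is strictly monotone but not adequate.

\paragraph{Example 2: The lasso.} Two agents share the prediction $\beta$ that minimizes $(a_1-\beta)^2+(a_2-\beta)^2+2|\beta|$. On $[0,1]^2$ this is $\beta=\max\{0,(a_1+a_2-1)/2\}$. Let both peaks be $1$. Then $(1,1)$ is a PNE with $\beta=1/2$. The profile $(0,0)$ is a PNE with $\beta=0$, because neither agent can move $\beta$ alone. Thus the differentiability of the regularizer cannot be dropped from~\cite[Theorem~4]{HS}. However, the second equilibrium is not strong, and we will see that the lasso is adequate.

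\section{General Algorithms}\label{sec:general}

\subsection{Properties of Best Responses and Equilibria}

Say that agent $i$ is \emph{settled} at $a$ if $a_i\in I_i$ and
\[
f_i(a)<y_i\ \Rightarrow\ a_i=\max I_i,\qquad f_i(a)>y_i\ \Rightarrow\ a_i=\min I_i .
\]
A profile is settled if every agent is. This is a closed condition on the pair $(a,y)$.

\begin{lemma}\label{lem:settled}
The following hold for every algorithm. Parts (a)--(c) hold even if the peaks lie outside the intervals.
\begin{enumerate}
\item[(a)] Every instance has a settled profile.
\item[(b)] If $f_i$ is nondecreasing in $a_i$, then agent $i$ plays a best response whenever she is settled. If $f_i$ is strictly increasing in $a_i$, the converse holds too.
\item[(c)] Let $i$ be settled at $a$, and let $b_i\in I_i$. If $i$ is settled at $b$, or weakly prefers $f_i(b)$ to $f_i(a)$, then $a$ and $b$ are opposed at $i$.
\item[(d)] Any two opposed profiles $a,b$ are both settled in some instance whose honest agents are exactly those with $a_i=b_i$.
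\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\pi$ be the projection onto $\prod_iI_i$. The settled profiles are the fixed points of $a\mapsto\pi(a+y-f(a))$, and Brouwer's theorem provides one.

(b) A settled agent is either perfectly happy or unable to move her prediction toward her peak. Under strict monotonicity, an agent who is not settled can move it slightly toward her peak.

(c) Suppose $a_i<b_i$; the other case is symmetric. Since $a_i\ne\max I_i$, we have $f_i(a)\ge y_i$. If $i$ is settled at $b$, then $f_i(b)\le y_i$, because $b_i\ne\min I_i$. If she weakly prefers $f_i(b)$, then single-peakedness rules out $f_i(b)>f_i(a)$. In both cases $f_i(b)\le f_i(a)$.

(d) If $a_i=b_i$, put $y_i=a_i$ and $I_i=\{a_i\}$. Otherwise assume by symmetry that $a_i<b_i$, so that $J=[f_i(b),f_i(a)]$ is nonempty. If $J$ meets $[a_i,b_i]$, choose $y_i$ in the intersection and $I_i=[a_i,b_i]$. If $J$ lies above $b_i$, choose $y_i=f_i(b)$ and $I_i=[a_i,y_i]$. If $J$ lies below $a_i$, choose $y_i=f_i(a)$ and $I_i=[y_i,b_i]$.
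\end{proof}

\begin{lemma}\label{lem:neutral}
Any two neutral profiles are both strong equilibria of some $I$-instance, for a large enough interval $I$.
\end{lemma}
\begin{proof}
Call the profiles $a$ and $b$. Make the agents with $a_i=b_i$ honest with label $a_i$, and give every other agent the peak $f_i(a)=f_i(b)$. All strategic agents are perfectly happy at both profiles.
\end{proof}

Without strict monotonicity, a PNE need not have the outcome of a settled profile, as Example~2 shows. A strong equilibrium does.

\begin{lemma}\label{lem:strong}
If $f$ is monotone and group nonbossy, then every strong equilibrium has the same outcome as some settled profile.
\end{lemma}
\begin{proof}
Let $b$ be a strong equilibrium and $v=f(b)$. Obtain $b^*$ from $b$ by moving each agent with $v_i<y_i$ to $\max I_i$ and each agent with $v_i>y_i$ to $\min I_i$. If $f(b^*)=v$, then $b^*$ is settled and we are done.

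Otherwise, consider the profiles in the box spanned by $b$ and $b^*$ whose outcome is not $v$. Choose one, $c$, for which $C=\{i:c_i\ne b_i\}$ is smallest. Replace $c$ by a point of the segment from $b$ to $c$ just beyond the last point with outcome $v$. This preserves $C$ and $f(c)\ne v$, and ensures that $|f_i(c)-v_i|<|y_i-v_i|$ for all $i\in C$.

Fix $i\in C$. By minimality, resetting $c_i$ to $b_i$ produces the outcome $v$. Group nonbossiness therefore gives $f_i(c)\ne v_i$. By monotonicity, $f_i(c)-v_i$ has the sign of $c_i-b_i$, which is the sign of $y_i-v_i$. So every member of $C$ strictly gains by the move from $b$ to $c$, a contradiction.
\end{proof}

The next lemma is the main step. It turns an arbitrary failure of adequacy into a failure between nearby profiles at which all strategic agents but one are perfectly happy. As in the proof of~\cite[Theorem~5]{HS}, we fix the report of one agent and let the others reach equilibrium. Given an instance and an agent $i$, let $E(s)$, for $s\in\R$, be the set of profiles at which $i$ reports $s$ and every other agent is settled. It is nonempty by Lemma~\ref{lem:settled}(a).

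\begin{lemma}\label{lem:local}
If $f$ is not adequate, there are an instance and a strategic agent $i$ with the following properties.
\begin{enumerate}
\item[(a)] All profiles in $E(s)$ have the same outcome $\Phi(s)$, and $\Phi$ is continuous.
\item[(b)] There are numbers $t_m>t$ and profiles $c^m\in E(t_m)$ converging to some $c\in E(t)$, with $f(c^m)\ne f(c)$. Every strategic agent other than $i$ is perfectly happy at $c$ and at each $c^m$.
\item[(c)] Either $f_i(c^m)=f_i(c)$ for all $m$, or else $f_i(c)\neq t$ and $f_i(c^m)<f_i(c)$ for all $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose opposed profiles $a,b$ with $f(a)\ne f(b)$ for which $S=\{j:a_j\ne b_j\}$ has the fewest elements. Fix $i\in S$, and assume $a_i<b_i$ by exchanging $a$ and $b$ if necessary. Take the instance from Lemma~\ref{lem:settled}(d). Its set of strategic agents is $S$.

Two profiles in $E(s)$ are opposed by Lemma~\ref{lem:settled}(c), and they differ only within $S\setminus\{i\}$. By minimality they have the same outcome $\Phi(s)$. If $s_m\to s$, any sequence of profiles chosen from the sets $E(s_m)$ is bounded and has all its limit points in $E(s)$. Hence $\Phi$ is continuous. We have $\Phi(a_i)=f(a)$ and $\Phi(b_i)=f(b)$, so $\Phi_i(a_i)\ge\Phi_i(b_i)$.

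We next choose $t$ and $t_m$. If $\Phi_i$ is constant on $[a_i,b_i]$, let $t$ be the last point of this interval with $\Phi(t)=f(a)$, and let $t_m\to t$ within $(t,b_i]$. Otherwise there are $s<s'$ in $[a_i,b_i]$ with $\Phi_i(s)>\Phi_i(s')$. For $w$ strictly between these two values, let $\tau(w)$ be the last point of $[s,s']$ at which $\Phi_i=w$. Then $\Phi_i<w$ on $(\tau(w),s']$. The function $\tau$ is strictly decreasing, so we can pick $w$ with $\tau(w)\ne w$. Put $t=\tau(w)$ and let $t_m\to t$ within $(t,s']$.

Pick $c^m\in E(t_m)$ and pass to a subsequence converging to some $c\in E(t)$. Then $f(c^m)\ne f(c)$, and (c) holds. The profiles $c^m$ and $c$ are opposed at $i$ by (c), and at all other agents by Lemma~\ref{lem:settled}(c). By minimality they differ in every coordinate of $S$. For $j\in S\setminus\{i\}$ we thus have $c^m_j\ne c_j$ and $c^m_j\to c_j$, so $c_j^m$ is not an endpoint of $I_j$ when $m$ is large. As $j$ is settled, $f_j(c^m)=y_j$, and in the limit $f_j(c)=y_j$. Discarding finitely many $m$ proves (b).
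\end{proof}

\subsection{Analysis of Equilibria}

We can now prove the general characterization.

\begin{theorem}\label{thm:main}
For a monotone algorithm $f$, the following are equivalent.
\begin{enumerate}
\item[(1)] $f$ is adequate.
\item[(2)] $f$ is locally adequate.
\item[(3)] Every instance has a unique strong equilibrium outcome.
\end{enumerate}
If $f$ is strictly monotone, these conditions imply that every PNE is strong, and they are equivalent to:
\begin{enumerate}
\item[(4)] Every instance has a unique PNE outcome.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2). If (1) fails, the profiles $c^m$ and $c$ of Lemma~\ref{lem:local} are opposed, and neutral at every agent other than $i$. So (2) fails at $c$.

Assume (1), and let $a$ be a settled profile. Suppose a coalition moves from $a$ to $b$ and all its members weakly gain. By Lemma~\ref{lem:settled}(c), $a$ and $b$ are opposed, so $f(b)=f(a)$ and nobody strictly gains. Hence settled profiles are strong equilibria. By Lemma~\ref{lem:settled}(a) and (c), they exist and all have one outcome. An adequate algorithm is group nonbossy, so Lemma~\ref{lem:strong} gives (3).

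Now assume (3), and suppose that $f$ is not adequate. By Lemma~\ref{lem:neutral}, $f$ is group nonbossy, so the second alternative in Lemma~\ref{lem:local}(c) holds. Choose $m$ so large that $\Phi_i(s)-t$ has a constant nonzero sign for $s\in[t,t_m]$. Modify the instance by setting $I_i=[t,t_m]$ and $y_i=t$; this does not change the sets $E(s)$. Take a strong equilibrium of the new instance.
\begin{itemize}
\item If the sign is positive, every settled profile lies in $E(t)$. By Lemma~\ref{lem:strong}, the strong equilibrium has outcome $f(c)$. Let all strategic agents move to $c^m$. Agent $i$ strictly gains, since $t<f_i(c^m)<f_i(c)$.
\item If the sign is negative, every settled profile lies in $E(t_m)$, and the strong equilibrium has outcome $f(c^m)$. Let all strategic agents move to $c$. Agent $i$ strictly gains, since $f_i(c^m)<f_i(c)<t$.
\end{itemize}
In both cases the other strategic agents remain perfectly happy, a contradiction. So (3) implies (1).

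Finally, let $f$ be strictly monotone. By Lemma~\ref{lem:settled}(b), the PNE are the settled profiles. Thus (1) implies that they are strong and that (4) holds. Lemma~\ref{lem:settled}(d) shows that (4) implies (1).
\end{proof}

\subsection{Connection to Strategyproofness}

Every adequate algorithm is monotone, as one sees from profiles that differ in one coordinate. So Theorem~\ref{thm:main} assigns it an equilibrium outcome. This is the outcome of any settled profile, and therefore depends only on the intervals and the peaks.

\begin{theorem}\label{thm:gsp}
Let $f$ be adequate, and fix the intervals $I_i$. The map $h$ that sends the peaks $y\in\prod_iI_i$ to the strong equilibrium outcome is group strategyproof.
\end{theorem}
\begin{proof}
Let $y'$ differ from $y$ only on a coalition $C$, and suppose each $i\in C$, whose true peak is $y_i$, weakly prefers $h_i(y')$ to $h_i(y)$. Let $a$ be settled for $y$ and $b$ be settled for $y'$. Under the true peaks, agents outside $C$ are settled at both profiles, and agents in $C$ weakly prefer $f(b)$ to $f(a)$. By Lemma~\ref{lem:settled}(c), $a$ and $b$ are opposed. Hence $h(y')=h(y)$.
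\end{proof}

Call a loss $\ell:\R^2\to\R$ \emph{submodular} if $\ell(s,z)+\ell(s',z')\le\ell(s,z')+\ell(s',z)$ whenever $s\le s'$ and $z\le z'$. Examples are all convex functions of $s-z$, and the losses $G(z)-sz$ of generalized linear models with canonical link.

\begin{corollary}\label{cor:erm}
Let $\ell_1,\dots,\ell_n$ be submodular, and let $R:\R^n\to\R\cup\{+\infty\}$ be arbitrary. Suppose the algorithm $f$ returns, for each $a$, the unique minimizer $z$ of $\sum_i\ell_i(a_i,z_i)+R(z)$. Then $f$ is adequate. Hence every instance has a unique strong equilibrium outcome, and this outcome is group strategyproof.
\end{corollary}
\begin{proof}
Let $u=f(a)$ and $v=f(b)$ be distinct. Adding the two strict optimality inequalities gives
\[
\sum_i\bigl[\ell_i(a_i,u_i)+\ell_i(b_i,v_i)\bigr]<\sum_i\bigl[\ell_i(a_i,v_i)+\ell_i(b_i,u_i)\bigr].
\]
If $a$ and $b$ were opposed, submodularity would give the reverse weak inequality term by term.
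\end{proof}

Here $R$ encodes both the regularizer and the hypothesis class, outside which it is $+\infty$. Together with Theorem~\ref{thm:main}, the corollary recovers the main theorem of~\cite{HS} with stronger conclusions. It also covers the lasso, the group lasso, the elastic net and isotonic regression, all of which are proximal maps and hence continuous.

\section{Linear Mappings}\label{sec:linear}

The necessity part of Theorem~\ref{thm:main} chooses an interval for each agent. The open question in~\cite[Section~4.2]{HS} concerns $f(a)=Ha$ with one fixed interval for all peaks and reports, and we now turn to that setting.

Call $S\subseteq N$ \emph{independent} for a matrix if its columns indexed by $S$ are linearly independent. We write $H_{SS}$ for the principal submatrix on $S$, and take the empty determinant to be $1$. The following lemma is known~\cite{Ingleton,CPS}; we include its short proof.

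\begin{lemma}\label{lem:minors}
If $\det A_{SS}>0$ for every independent $S$, then $a\mapsto Aa$ is adequate.
\end{lemma}
\begin{proof}
Otherwise, choose $x$ with $Ax\ne0$ and $x_i(Ax)_i\le0$ for all $i$, whose support $S$ is minimal. If $S$ were dependent, we could move $x$ along a kernel vector supported in $S$ until a coordinate first vanished, contradicting minimality. So $S$ is independent. Let $D$ be diagonal with $D_{ii}=-(Ax)_i/x_i\ge0$ for $i\in S$. Then $(A_{SS}+D)x_S=0$, whereas
\[
\det(A_{SS}+D)=\sum_{T\subseteq S}\det A_{TT}\prod_{i\in S\setminus T}D_{ii}>0.\qedhere
\]
\end{proof}

\subsection{Honest and Strategic Agents}

\begin{theorem}\label{thm:linear}
Let $f(a)=Ha$, where $H$ has a nonnegative diagonal or satisfies $H\one=\one$. Every $[0,1]$-instance has a unique PNE outcome if and only if
\begin{equation}\label{eq:minors}
\det(H_{SS})\prod_{i\in S}H_{ii}>0\qquad\text{for every independent set }S.
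\end{equation}
For $[-1,1]$-instances, the same equivalence holds for every real matrix $H$.
\end{theorem}
\begin{proof}
Let $I$ be the interval in question. Obtain $A$ from $H$ by negating each row with a negative diagonal entry, and reflect the preferences of the corresponding agents about $0$. This leaves the game and the independent sets unchanged. Reflected peaks may lie outside $I$, which Lemma~\ref{lem:settled}(a)--(c) permits. The map $a\mapsto Aa$ is monotone, and \eqref{eq:minors} says that $\det A_{SS}>0$ for every independent $S$.

For the `if' direction, a PNE exists by Lemma~\ref{lem:settled}(a) and (b). At any PNE, the agents with $A_{ii}>0$ are settled. An agent with $A_{ii}=0$ has a zero column by \eqref{eq:minors}, so she can be made settled without changing the outcome. All settled profiles have one outcome, by Lemmas~\ref{lem:settled}(c) and~\ref{lem:minors}.

For the `only if' direction, assume uniqueness, and let $S$ be a minimal independent set with $\det A_{SS}\le0$. If $S=\{i\}$, let $i$ be the only strategic agent. All her reports are best responses, and they have different outcomes. So $|S|\ge2$, and $A_{ii}>0$ for $i\in S$.

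We first find $c\in I^n$ such that, for all $i\in S$, $c_i$ is interior to $I$ and $(Hc)_i\in I$. If $I=[-1,1]$, take $c=0$. If $H\one=\one$, take $c=\one/2$. In the remaining case, $I=[0,1]$ and $A=H$. Let the agents in $S$ be strategic with peak $\epsilon>0$, let the others be honest with label $0$, and let $a^\epsilon$ be a settled profile. As $\epsilon\to0$, each limit point of $a^\epsilon$ is a PNE of the corresponding instance with all peaks $0$. The zero profile is also a PNE of that instance, so the limit point has outcome $0$. As $S$ is independent, the limit point is $0$. Thus $a^\epsilon\to0$. For small $\epsilon$ no agent reports $1$, and therefore $\epsilon\le(Ha^\epsilon)_i<1$ for all $i\in S$. Slightly increasing the coordinates of $a^\epsilon$ in $S$ gives $c$.

Now let the agents $i\in S$ be strategic with original peaks $(Hc)_i$, and let every other agent $j$ be honest with label $c_j$. This is an $I$-instance, and $c$ is a PNE. Since $S$ is independent, any second PNE has a different outcome, so it suffices to find one.

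If $\det A_{SS}=0$, move $c_S$ slightly along a kernel vector of $A_{SS}$. All strategic agents remain perfectly happy.

If $\det A_{SS}<0$, fix $i\in S$ and put $T=S\setminus\{i\}$. All principal minors of $A_{TT}$ are positive. By Lemma~\ref{lem:settled}(a) and (c), and Lemma~\ref{lem:minors} applied to $A_{TT}$, there is exactly one profile $a(s)$ at which $i$ reports $s$ and the other agents are settled. By compactness it depends continuously on $s$. For $s$ near $c_i$, it is obtained by solving $(Aa)_T=(Ac)_T$, because $c_T$ is interior. Hence $\varphi(s)=(Aa(s)-Ac)_i$ vanishes at $c_i$ and has slope $\det A_{SS}/\det A_{TT}<0$ there. Either $\varphi(s)=0$ for some $s\in I$ with $s>c_i$, or $\varphi(s)<0$ at $s=\max I$. In both cases agent $i$ is also settled at $a(s)$, which is therefore a second PNE.
\end{proof}

\subsection{All Agents Strategic}

Theorem~\ref{thm:linear}, like~\cite[Theorem~4]{HS}, ranges over all sets of honest agents. One may also ask about the game with no honest agents. If $H$ is entrywise nonnegative, the answer on $[0,1]$ is again \eqref{eq:minors}: the honest agents in the proof can be given label $0$, and reporting $0$ is then a best response for them. In general, only some of the minors matter.

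Let all agents be strategic with interval $[0,1]$. Call $S$ \emph{attainable} if there is $a\in[0,1]^n$ such that $0<(Ha)_i<1$ for each $i\in S$, and each $j\notin S$ has $a_j=0<(Ha)_j$ or $a_j=1>(Ha)_j$. Equivalently, for some peaks in $(0,1)^n$, there is a settled profile at which the agents in $S$ are perfectly happy and the others report $0$ or $1$.

\begin{theorem}\label{thm:all}
Let $H$ have a positive diagonal, and let all agents be strategic with interval $[0,1]$. The PNE outcome is unique for all peaks $y\in(0,1)^n$ if and only if $\det H_{SS}>0$ for every attainable independent set $S$.
\end{theorem}
\begin{proof}
We use the normal map and the Brouwer degree, standard tools for variational inequalities~\cite{FP}. Let $\pi$ be the projection onto $[0,1]^n$, and put $F(w)=H\pi(w)+w-\pi(w)$. The PNE for peaks $y$ are the profiles $\pi(w)$ with $F(w)=y$. We call $H\pi(w)$ the outcome of $w$.

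A \emph{cell} is a product of $n$ intervals chosen from $(-\infty,0]$, $[0,1]$ and $[1,\infty)$. Its \emph{type} is the set of coordinates with factor $[0,1]$. On a cell of type $S$, the map $F$ is affine with determinant $\det H_{SS}$. A set $S$ is attainable exactly when the image of some cell of type $S$ meets $(0,1)^n$. Call $y$ \emph{generic} if it avoids the images of all cell boundaries and all singular cells. These images lie in finitely many hyperplanes. Since $F(w)-w$ is bounded, $F$ is proper and has degree $1$. Thus the signs of the determinants at the preimages of a generic point sum to $1$.

For the `only if' direction, let $S$ be attainable and independent. Some interior point $w$ of a cell of type $S$ has $F(w)\in(0,1)^n$. If $\det H_{SS}=0$, take a small $x\ne0$ supported in $S$ with $(Hx)_S=0$. Then $w+x-Hx$ has the same image as $w$, and its outcome differs by $Hx\ne0$. If $\det H_{SS}<0$, perturb $w$ so that $y=F(w)$ is generic. Then $y$ has another preimage, in the interior of a different cell. The signs of the coordinates of $w-\pi(w)=y-H\pi(w)$ identify the cell, so the two outcomes differ.

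For the `if' direction, every nonsingular cell whose image meets $(0,1)^n$ has positive determinant. So each generic point of $(0,1)^n$ has exactly one preimage. Fix any $y\in(0,1)^n$, and let $P$ be a nonempty intersection of $F^{-1}(y)$ with a cell, of type $S$. We claim that the polytope $P$ meets a nonsingular cell, and that the outcome is constant on $P$.

Start at any point of $P$. While the set of coordinates lying in $(0,1)$ is dependent, move along a kernel vector of $H$ supported on that set until one more coordinate reaches $0$ or $1$. This keeps the point in $P$. At the end, extend the set of coordinates in $(0,1)$ to a maximal independent subset $S'$ of $S$. The point lies in a cell of type $S'$, so $S'$ is attainable and $\det H_{S'S'}>0$. Next, the outcomes of two points of $P$ differ by a vector $Hx$, where $x$ is supported in $S$ and $(Hx)_S=0$. By maximality, $Hx=Hx'$ for some $x'$ supported in $S'$. Since $H_{S'S'}$ is invertible, $x'=0$. This proves the claim.

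It remains to show that $F^{-1}(y)$, a finite union of such polytopes, is connected. Otherwise, enclose two of its components in disjoint bounded open sets $U_1,U_2$ whose boundaries avoid $F^{-1}(y)$. The degree $\deg(F,U_k,y')$ is constant for $y'$ near $y$. Since each component meets a nonsingular cell, there are generic $y'$ arbitrarily near $y$ with a preimage in $U_k$. So this degree is $1$ for $k=1,2$. Every $y'$ near $y$ then has a preimage in each of $U_1$ and $U_2$, which is impossible for generic $y'$.
\end{proof}

The two criteria do differ. The matrix in~\cite[Example~2]{HS} has rows $(0.8,-1)$ and $(-1.2,1)$, and violates \eqref{eq:minors} at $S=\{1,2\}$. Its two predictions sum to $-0.4a_1\le0$, so this set is not attainable. With both agents strategic, multiple outcomes therefore occur only when some peak is $0$ or $1$.

\subsection{Consequences}

Theorem~\ref{thm:linear} decides the question for kernel smoothers, and for estimators such as generalized least squares and instrumental variables. Below, $X_B$ consists of the rows of $X$ indexed by $B$.

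\begin{corollary}\label{cor:linear}
Let $H$ have a nonnegative diagonal, and call it \emph{good} if every $[0,1]$-instance has a unique PNE outcome.
\begin{enumerate}
\item[(a)] Let $H=DK$, where $D$ is a positive diagonal matrix and $K$ is symmetric. Then $H$ is good if and only if $K$ is positive semidefinite.
\item[(b)] Let $H=X(Z^TX)^{-1}Z^T$, where $X,Z\in\R^{n\times d}$ and $\det(Z^TX)>0$. Then $H$ is good if and only if $\det X_B\det Z_B>0$ for every $d$-element set $B$ with $\det Z_B\ne0$.
\item[(c)] Deciding whether a rational $H$ is good is coNP-complete.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Condition \eqref{eq:minors} makes all principal minors of $K$ nonnegative, so $K$ is positive semidefinite. Conversely, let $K$ be positive semidefinite. If $x$ is supported in $S$ and $K_{SS}x_S=0$, then $x^TKx=0$, so $Kx=0$. Thus $K_{SS}$ is positive definite whenever $S$ is independent.

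(b) A set is independent for $H$ exactly when it lies in a $d$-element set $B$ with $\det Z_B\ne0$. We have $\det(\Id+\diag(t)H)=\det\bigl(Z^T(\Id+\diag(t))X\bigr)/\det(Z^TX)$. Applying the Cauchy--Binet formula and comparing coefficients of $\prod_{i\in S}t_i$ gives
\[
\det H_{SS}=\frac{1}{\det(Z^TX)}\sum_{B\supseteq S,\ |B|=d}\det X_B\det Z_B .
\]
This proves sufficiency, and the case $|S|=d$ proves necessity.

(c) A set violating \eqref{eq:minors} is a certificate. A matrix has all principal minors positive exactly when it is nonsingular, has a positive diagonal, and is good. Deciding whether all principal minors are positive is coNP-complete~\cite{Coxson}.
\end{proof}

Since adequacy is local, minors also give a test for nonlinear algorithms.

\begin{proposition}\label{prop:jacobian}
Let $f(a)=X\beta(a)$, where $X\in\R^{n\times d}$ and $\beta$ is differentiable. If all principal minors of order at most $d$ of the Jacobian $Df(a)$ are positive for every $a$, then $f$ is strictly monotone and adequate. If some $Df(a)$ has a negative principal minor, then $f$ is not adequate.
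\end{proposition}
\begin{proof}
In the first case, the minors of order one give strict monotonicity. Fix $a$. By differentiability, $\beta(b)-\beta(a)=J_b(b-a)$ for matrices $J_b$ that tend to $D\beta(a)$ as $b\to a$. For $b$ near $a$, the matrix $XJ_b$ has rank at most $d$, and its principal minors of order at most $d$ are positive. By Lemma~\ref{lem:minors}, $f(b)=f(a)$ whenever such a profile $b$ is opposed to $a$. So $f$ is locally adequate, and Theorem~\ref{thm:main} applies.

In the second case, a principal submatrix of $Df(a)$ has a negative real eigenvalue. Extend an eigenvector by zeros to $x\in\R^n$. For small $\epsilon>0$, the profiles $a$ and $a+\epsilon x$ are opposed and have different outcomes.
\end{proof}

For example, suppose every $d$ rows of $X$ are linearly independent. Then the theorem of~\cite{HS} holds for every coefficient map whose derivative is uniformly close enough to that of ordinary least squares, whether or not it minimizes a loss.

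\section{Loss Minimization}\label{sec:loss}

The last example concerns one fixed matrix $X$. A loss function must work for all of them, and this is far more restrictive. In this section, a \emph{design} is a matrix $X\in\R^{n\times d}$ of full column rank whose last column is $\one$, as in~\cite{HS}.

Let $L:\R^n\to\R$ be differentiable, strictly convex, and minimized at $0$. Such a function grows at least linearly. \emph{$L$-regression} returns the vector $z$ in the column space of $X$ that minimizes $L(a-z)$; this vector is unique and continuous in $a$. Let $\mu(a)$ be the fitted constant for the design $X=\one$.

\begin{theorem}\label{thm:loss}
Let $n\ge4$. Suppose that $\mu$, as a function of any one report with the others fixed, is an increasing bijection of $\R$. The following are equivalent.
\begin{enumerate}
\item[(1)] For every design with $d=2$ and every interval $I$, every $I$-instance of $L$-regression has at most one PNE outcome.
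\item[(2)] There are differentiable, strictly convex functions $\ell_i:\R\to\R$, minimized at $0$, such that on every design $L$-regression coincides with minimizing $\sum_i\ell_i(a_i-z_i)$.
\item[(3)] On every design, $L$-regression is strictly monotone and adequate.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (2). Corollary~\ref{cor:erm} gives adequacy, and hence monotonicity. If changing only $a_i$ left the prediction for $i$ unchanged, adequacy would leave the whole outcome $z$ unchanged. But then exactly one term would change in the first-order condition $\sum_j\ell_j'(a_j-z_j)=0$, which is impossible. So (3) holds. Theorem~\ref{thm:main} shows that (3) implies (1).

Assume (1). Let $g=\nabla L$, which is continuous, and let
\[
\M=\{r\in\R^n:\one^Tg(r)=0\}=\{r\in\R^n:\mu(r)=0\}.
\]
For every design, the residual vector lies in $\M$. By the hypothesis on $\mu$, deleting any one coordinate is a homeomorphism from $\M$ onto $\R^{n-1}$.

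By Lemma~\ref{lem:neutral}, $L$-regression is group nonbossy on every design with $d=2$. We use this as follows. Let $r,r'\in\M$ and $T\subsetneq N$, and let $\delta$ equal $r'-r$ on $T$ and $0$ elsewhere. Then
\begin{equation}\label{eq:key}
\delta^Tg(r)=\delta^Tg(r')=0\quad\Longrightarrow\quad\delta=0.
\end{equation}
Indeed, if $\delta\ne0$, then $\delta$ and $\one$ are the columns of a design. By the first-order conditions, the profiles $r$ and $r'-\delta$ have outcomes $0$ and $-\delta$. The profiles agree on $T$ and their outcomes agree outside $T$. So they are neutral, a contradiction.

\medskip\noindent\emph{Step 1: on $\M$, $g_i(r)$ has the same sign as $r_i$.}
Applying \eqref{eq:key} to the pair $0,r$ with $T=\{i\}$ shows that $g_i(r)=0$ implies $r_i=0$. So $g_i$ has a constant sign on each of the connected sets $\M\cap\{r_i>0\}$ and $\M\cap\{r_i<0\}$. Take $j\ne i$. For small $\eta>0$, the function $L(r)-\eta(r_i-r_j)$ has a minimizer $r$, and $g(r)=\eta(e_i-e_j)$. This point lies in $\M$, is nonzero, and vanishes outside $\{i,j\}$. Strict convexity gives $r^Tg(r)>0$, so $r_i>r_j$. Since $\mu(r)=\mu(0)$ and $\mu$ is strictly increasing, $r_i>0>r_j$. Hence $g_i>0$ on $\M\cap\{r_i>0\}$ and $g_j<0$ on $\M\cap\{r_j<0\}$. The indices were arbitrary, and the case $r_i=0$ follows by continuity.

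\medskip\noindent\emph{Step 2: for $i\neq j$, the ratio $g_i(r)/g_j(r)$ on $\M\cap\{r_j\ne0\}$ depends only on $(r_i,r_j)$.}
Let $T=\{i,j\}$, and suppose that $u,v\in\M$ agree on $T$ but give different ratios. Then some $\delta$ supported in $T$ satisfies $\delta^Tg(u)<0<\delta^Tg(v)$. Fix $k\notin T$. Let $r(\theta,\epsilon)$ be the point of $\M$ that agrees with $(1-\theta)u+\theta v+\epsilon\delta$ outside coordinate $k$. For all small $\epsilon\ge0$, the function $\theta\mapsto\delta^Tg(r(\theta,\epsilon))$ changes sign on $[0,1]$, so it has a zero. Take one zero for $\epsilon=0$ and one for a small $\epsilon>0$. The two resulting points of $\M$ differ by $\epsilon\delta$ on $T$, contradicting \eqref{eq:key}.

\medskip\noindent\emph{Step 3: separating the ratios.}
Write $\rho_{ij}(r_i,r_j)$ for the ratio in Step~2; it is continuous. Since $n\ge4$, any three coordinates of a point of $\M$ can be prescribed. Therefore
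\[
\rho_{ij}(s,t)\,\rho_{jk}(t,w)=\rho_{ik}(s,w)\qquad\text{for distinct $i,j,k$ and $t,w\ne0$.}
\]
Define $\psi_i(s)=\rho_{in}(s,1)$ for $i<n$, and $\psi_n(s)=\rho_{n1}(s,1)\psi_1(1)$. Each $\psi_i$ is continuous and has the sign of its argument. The displayed identity gives $\rho_{i2}(s,t)=\psi_i(s)/\psi_2(t)$, first for $i\notin\{2,n\}$, and then for $i=n$ by using $\rho_{n2}(s,t)=\rho_{n1}(s,1)\rho_{12}(1,t)$.

Consequently, $\psi(r)=(\psi_1(r_1),\dots,\psi_n(r_n))$ is a positive multiple of $g(r)$ whenever $r\in\M$ and $r_2\ne0$. Such points are dense in $\M$, and on $\M$ both vectors vanish exactly at $r=0$. So $\psi(r)$ is a positive multiple of $g(r)$ throughout $\M$. In particular, $\sum_i\psi_i(r_i)=0$ on $\M$.

\medskip\noindent\emph{Step 4: each $\psi_i$ is strictly increasing.}
Suppose $\psi_i(s)=\psi_i(t)$, and fix $k\ne i$. Take $r\in\M$ with $r_i=s$ and $r_k=0$. Take $r'\in\M$ with $r_i'=t$ that agrees with $r$ outside $\{i,k\}$. Comparing the two vanishing sums gives $\psi_k(r'_k)=0$, so $r'_k=0$. Now $\mu(r)=\mu(r')$ forces $s=t$. Thus $\psi_i$ is injective. Being continuous and having the sign of its argument, it is strictly increasing.

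\medskip
Put $\ell_i(s)=\int_0^s\psi_i$. For any design $X$, the residual $r$ of $L$-regression satisfies $X^Tg(r)=0$. Hence $r\in\M$ and $X^T\psi(r)=0$. This is the first-order condition for minimizing $\sum_i\ell_i(a_i-z_i)$, which proves (2).
\end{proof}

For norms, we obtain a converse to the uniqueness theorem of~\cite{HS} within its own model.

\begin{corollary}\label{cor:norm}
Let $n\ge4$, and let $\|\cdot\|$ be a strictly convex norm on $\R^n$ that is differentiable away from $0$. Suppose its best constant fit is strictly increasing in each report. Minimizing $\|a-X\beta\|$ gives a unique PNE outcome for every design and every $[0,1]$-instance if and only if there are $p\in(1,\infty)$ and $w_1,\dots,w_n>0$ such that, on every design, it coincides with minimizing $\sum_iw_i|a_i-(X\beta)_i|^p$.
\end{corollary}
\begin{proof}
Take $L=\|\cdot\|^2$. On every design, $f(ca+\gamma\one)=cf(a)+\gamma\one$ for all $c,\gamma\in\R$. So uniqueness on $[0,1]$ is equivalent to uniqueness on every interval. Moreover, $\mu(a+te_k)/t\to\mu(e_k)>0$ as $t\to\pm\infty$, so Theorem~\ref{thm:loss} applies. Together with Theorem~\ref{thm:main}, it gives the `if' direction.

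For the `only if' direction, consider the functions $\psi_i$ in the proof of Theorem~\ref{thm:loss}. Since $g(cr)=cg(r)$, we have $\rho_{i2}(cs,ct)=\rho_{i2}(s,t)$ for $c\ne0$. So the ratio $\psi_i(cs)/\psi_i(s)$, for $s\ne0$, is a function $\chi(c)$ that depends on neither $i$ nor $s$. This function is multiplicative, continuous and strictly increasing. Hence $\chi(c)=\sgn(c)|c|^{p-1}$ for some $p>1$, and $\ell_i(s)=\psi_i(1)|s|^p/p$.
\end{proof}

\section{Discussion and Future Work}

We have identified the property behind the theorem of Hossain and Shah: a change in the fit must follow the change in at least one report. For a matrix, this is a condition on principal minors. For a loss that is to be used on every design, it amounts to additivity across agents, which singles out the weighted $\ell_p$ norms.

Some boundaries of these results remain to be explored. For a general nonlinear algorithm and one fixed interval, we have proved only sufficiency, since the necessity part of Theorem~\ref{thm:main} varies the intervals. On $[0,1]$, Theorem~\ref{thm:linear} does not cover matrices that have a negative diagonal entry and also fail to reproduce constants, and Theorem~\ref{thm:all} is limited to interior peaks. Theorem~\ref{thm:loss} excludes losses that are not differentiable, and those under which one report has bounded influence on the constant fit.

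Finally, all our equilibria are pure and assume complete information. It would be interesting to find the analogue of adequacy for Bayes--Nash equilibria, and for agents who control several data points.

\end{document}
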